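\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RL}{\textnormal{RL}}
\newcommand{\TV}{\textnormal{TV}}
\newcommand{\Ent}{\textnormal{Ent}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Using the mean of the activation histogram to bound the number of likely affine regions in ReLU networks of arbitrary width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known upper bounds on the number of affine regions of a ReLU network grow with the widths of its layers, even if few neurons are active at a time. We ask whether the activation histogram can take the place of the width. It can, for the regions that carry all but a fixed fraction of a log-concave input distribution on $\R^d$. A layer of any width in which $k$ neurons are active on average has at most $C^d[(1+k)(1+k/d)]^{d/2}$ such regions, and these bounds multiply over the layers of a deep network. For one layer the bound is attained on the Euclidean ball, up to the factor $C^d$, for all $d$ and $k$. For Gaussian inputs the sharp bound has $1+k/\sqrt d$ in place of $1+k$. Thus, for $k\ge d$, unlimited width makes $k$ active neurons worth a layer of width of order $kd^{1/2}$ in the first case and $kd^{1/4}$ in the second.
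\end{abstract}

\section{Introduction}
A feed-forward neural network with the activation function $\textnormal{ReLU}(t)=t^+=\max(0,t)$ divides its input space into convex regions on which it is affine. The number of these regions is a common measure of expressivity, and it has been bounded with increasing precision in terms of the layer widths \cite{montufar,serra,hinzgeer,xie}. There are several reasons to look for bounds in terms of the number of \emph{active} neurons instead:
\begin{itemize}
\item In trained networks, a given input often activates only a small fraction of a wide layer \cite{lazy}. It is unclear whether such a layer should be compared with a dense layer of the same width or with a much narrower one.
\item Only the active neurons pass a signal to the next layer. If the number of regions could be raised indefinitely while their number stays fixed, sparse activation would be a cheap source of expressivity. On the sphere, wide sparse layers do produce very fine partitions \cite{dasgupta}.
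\item Hinz \cite{hinz} suggests that layers with a ``cold center'', a central region without active neurons, might induce fewer regions than layers with a hot one. A quantitative form of this suggestion needs a bound that depends on how cold a layer is.
\end{itemize}

The natural language for this question is that of the activation histograms of \cite{hinzgeer,hinz}, which record how many regions have a given number of active neurons. In those works the histogram controls the rank of a layer on its regions, while the number of new regions is still controlled by the width. In this work we ask whether the histogram can replace the width altogether.

For the plain number of regions the answer is negative, because of regions that are very unlikely to be visited. We therefore weight the regions by an input distribution. If this distribution is log-concave, for instance Gaussian or uniform on a convex body, then the mean of the weighted histogram bounds both the entropy of the activation pattern and the number of regions needed to cover most inputs. No assumption on the widths, weights or biases is required. For a single layer we determine the optimal entropy bound up to an additive constant per input dimension, simultaneously for all dimensions and all levels of activity. It is attained by a simple initialization with a cold center.

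Section~\ref{sec:prelim} contains the definitions. In Section~\ref{sec:layer} we review what is known and solve the problem for one layer. In Section~\ref{sec:deep} we compose the layer-wise bounds, and Section~\ref{sec:summary} gives a summary. The proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}
We follow the notation of \cite{hinz}. The set $\RL(d,n)$ consists of the layers $h=(\ell_1^+,\dots,\ell_n^+)$ with affine functions $\ell_i:\R^d\to\R$. The activation pattern $S_h(x)\in\{0,1\}^n$ has a one in position $i$ if $\ell_i(x)>0$, and $|s|$ is the number of ones of a pattern $s$. A network is a tuple $\mathbf h=(h_1,\dots,h_L)$ with $h_l\in\RL(n_{l-1},n_l)$ and $n_0=d$. Its activation pattern $S_{\mathbf h}(x)$ lists the patterns of its layers at the input $x$, and its regions are the non-empty sets on which $S_{\mathbf h}$ takes a given value.

Let $X$ be a random input and $S=(S_1,\dots,S_L)=S_{\mathbf h}(X)$. The \emph{weighted activation histogram} of layer $l$ is $\sum_s\PP(S_l=s)\,{\rm e}_{|s|}$, where ${\rm e}_j$ is the unit mass at $j$. We only use its mean, the \emph{mean activity} $a_l$, and a smaller quantity $\kappa_l$. If neuron $i$ of layer $l$ is active with probability $p_{l,i}$, these are
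\begin{equation}\label{eq:kappa}
a_l=\E|S_l|=\sum_ip_{l,i},\qquad \kappa_l=\sum_i\min(p_{l,i},1-p_{l,i})\le\min(a_l,n_l-a_l).
\end{equation}
For a single layer we write $a$ and $\kappa$.

The \emph{information content} $\imath(S)$ is the random variable that equals $-\log\PP(S=s)$ on the event $S=s$. The conditional version $\imath(S\mid Z)$ is defined in the same way with conditional probabilities. Their means are the entropies $H(S)$ and $H(S\mid Z)$. For $0<\delta<1$, the \emph{number of likely regions} $N_\delta$ is the smallest number of regions whose union contains $X$ with probability at least $1-\delta$. At most $e^T$ patterns have information content at most $T$. Hence, by Markov's inequality, for $\Psi\in\R$ and $D>0$,
\begin{equation}\label{eq:markov}
\E(\imath(S)-\Psi)^+\le D\quad\Longrightarrow\quad H(S)\le\Psi+D\quad\textnormal{and}\quad N_\delta\le e^{\Psi+D/\delta}.
\end{equation}

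We call $X$ \emph{log-concave} if it has a log-concave density. This property is preserved by conditioning on a convex set of positive probability. By Pr\'ekopa's theorem \cite{prekopa} it is also preserved by surjective affine maps, and $t\mapsto\PP(\xi>t)$ is log-concave for a real log-concave $\xi$. Logarithms are natural, $|x|$ is the Euclidean norm of $x\in\R^d$, and $\TV$ is the total variation distance. The letter $C$ denotes absolute constants which may change from line to line.

\section{Layer-wise bounds from weighted histograms}\label{sec:layer}
\subsection{Previous results}
A layer in $\RL(d,n)$ has at most $\sum_{j\le d}\binom nj$ regions. For fixed $d$, the bound of Clarkson and Shor \cite{clarkson} shows that $O(n^{\lfloor d/2\rfloor}k^{\lceil d/2\rceil})$ of them have at most $k\ge1$ active neurons. Subadditivity of the entropy gives $H(S)\le a\log(en/a)$. For $d\ge2$, all three bounds diverge with the width. The average-case bounds of Hanin and Rolnick \cite{hanin} also grow with the number of neurons, and they concern random weights.

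Sparsely activated networks with one hidden layer have been studied in learning theory. Awasthi et al.\ \cite{awasthi} bound their average sensitivity on the Boolean cube, with a logarithmic dependence on the width. Li et al.\ \cite{rademacher} ask when sparsity removes the width from their Rademacher complexity. They observe that it does so if it holds at every point of a fixed polytope, since a neuron that is active somewhere is active at a vertex, and that disjoint caps defeat this on the ball. The same caps delimit what we can hope for.

\begin{example}\label{ex:caps}
Let $v_1,\dots,v_n\in\R^2$, $n\ge3$, be equally spaced unit vectors and $\ell_i(x)=\ip{v_i}{x}-\cos(\pi/n)$. At most one neuron is active at each point of the unit disc, but $n+1$ regions meet the disc. So unlikely regions have to be discarded. If $X$ is uniform on the unit circle, then $a=1$ and $H(S)=\log n$. So an assumption on the input distribution is needed as well.
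\end{example}

\subsection{The capacity of a layer with given mean activity}
\subsubsection{Description}
The activation histogram join of \cite{hinz} fixes the width and maximizes the histogram. We fix a bound $k$ on the mean of the weighted histogram, leave the width free, and maximize $H(S)$ or $N_\delta$. The answers involve the functions
\begin{equation*}
\Psi_{d,\Lambda}(k)=\frac d2\log\Big(1+\frac{\Lambda k}{d}\Big)+\frac d2\log\Big(1+\frac kd\Big),\qquad \Psi_d=\Psi_{d,d}.
\end{equation*}
Note that $\Psi_d(k)$ increases with $d$, and that
\begin{equation}\label{eq:growth}
\Psi_{d,\Lambda}(k+k')\le\Psi_{d,\Lambda}(k)+d\,k'/k\qquad\textnormal{for }k>0,\ k'\ge0,
\end{equation}
because $1+c(k+k')\le(1+ck)(1+k'/k)$ for $c\ge0$.

\subsubsection{Solution for log-concave inputs}
\begin{theorem}\label{thm:layer}
Let $d\ge1$ and $k>0$.
\begin{enumerate}
\item For every log-concave $X$ in $\R^d$ and every layer of any width with $\kappa\le k$,
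\begin{equation*}
\E\big(\imath(S)-\Psi_d(k)\big)^+\le Cd,\qquad\textnormal{where }\Psi_d(k)=\frac d2\log\Big[(1+k)\Big(1+\frac kd\Big)\Big].
\end{equation*}
\item If $X$ is uniform on a Euclidean ball, there is a layer with $a\le k$ for which both $H(S)$ and $\log N_{1/2}$ are at least $\Psi_d(k)-Cd$.
\end{enumerate}
\end{theorem}
By \eqref{eq:kappa} and \eqref{eq:markov}, the suprema of $H(S)$ and of $\log N_{1/2}$ over all log-concave inputs and all layers of mean activity at most $k$ are therefore $\Psi_d(k)+O(d)$, uniformly in $k$.

\subsubsection{Solution for Gaussian inputs}
For Gaussian inputs, width is less useful.
\begin{theorem}\label{thm:gauss}
Let $X$ be a non-degenerate Gaussian vector in $\R^d$ and $k>0$.
\begin{enumerate}
\item For every layer of any width with $\kappa\le k$,
\begin{equation*}
\E\big(\imath(S)-\Psi_{d,\sqrt d}(k)\big)^+\le Cd,\qquad\textnormal{where }\Psi_{d,\sqrt d}(k)=\frac d2\log\Big[\Big(1+\frac k{\sqrt d}\Big)\Big(1+\frac kd\Big)\Big].
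\end{equation*}
\item There is a layer with $a\le k$ for which both $H(S)$ and $\log N_{1/2}$ are at least $\Psi_{d,\sqrt d}(k)-Cd$.
\end{enumerate}
\end{theorem}

\subsubsection{Dilations and the effective width}
Both upper bounds come from one statement, in which the input distribution enters through its sensitivity to dilations.
\begin{proposition}\label{prop:dilation}
Let $X$ be log-concave in $\R^d$ and symmetric about the origin. Let $\Lambda\ge1$ satisfy $\TV(X,(1+\varepsilon)X)\le\Lambda\varepsilon$ for all $\varepsilon>0$. Then every layer with $\kappa\le k$, where $k>0$, satisfies $\E(\imath(S)-\Psi_{d,\Lambda}(k))^+\le Cd$.
\end{proposition}
One can always take $\Lambda=d$, and $\Lambda=\sqrt d$ in the Gaussian case. For $k\ge d$, the number $e^{\Psi_{d,\Lambda}(k)}$ equals $(\Lambda k/d)^{d/2}(k/d)^{d/2}$ up to a factor $2^d$. This has the shape of the Clarkson--Shor bound for the width $\Lambda k$, although the actual width is arbitrary.

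The idea of the proof is as follows. The activation pattern does not change when we rescale the neurons, and we choose the scales so that every $\ell_i(X)$ has hazard rate one at zero. Let $G$ be the gradient of the convex function $\sum_i\ell_i^+$. The number $\ip{G(x)-G(y)}{x-y}$ then controls the cost of describing $S_h(x)$ to someone who knows $y$. To make it small, it suffices to quantize the single vector $x+G(x)$ in suitable coordinates. This is the source of the exponent $d/2$.

The lower bounds come from Gaussian weights with a constant negative bias.
\begin{proposition}\label{prop:random}
Let $d\ge5$ and $k>0$. Let either $X$ be uniform on the unit ball and $\Lambda=d$, or $X\sim\mathcal N(0,I_d/d)$ and $\Lambda=\sqrt d$. Take $w_1,w_2,\ldots\sim\mathcal N(0,I_d)$ independent of each other and of $X$, and put
\begin{equation*}
\ell_i(x)=\ip{w_i}{x}-\sqrt\Lambda,\qquad\bar p=\PP(\ell_1(X)>0),\qquad n=\lfloor k/(3\bar p)\rfloor.
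\end{equation*}
With probability at least $1/3$ over the weights, the layer $(\ell_1^+,\dots,\ell_n^+)$ satisfies $a\le k$ and $H(S)\ge\Psi_{d,\Lambda}(k)-Cd$.
\end{proposition}
Here a layer without neurons stands for one that is never active. The ratio $n/k$ is exponential in $\Lambda$, so these layers are very wide.

\subsubsection{A note on the origin of the tools}
Parametrizing the graph of a monotone map by $x+G(x)$ is due to Minty \cite{minty}. The same device underlies the approximation of convex bodies by polytopes by Dudley \cite{dudley} and by Bronshtein and Ivanov \cite{bronshtein}. The coordinates in which we apply it are supplied by a theorem of Milman \cite{milman}. We remove the symmetry assumption with an entropy inequality of Cover and Zhang \cite{cover}. Random halfspaces at distance $d^{1/4}$ from the mean of a standard Gaussian vector were used by Nazarov \cite{nazarov} to construct convex sets of maximal Gaussian perimeter, and the Gaussian case of Proposition~\ref{prop:random} uses the same scaling.

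\section{Composing the layer-wise bounds}\label{sec:deep}
\subsection{Motivation}
The output of a ReLU layer is in general not log-concave. One might therefore expect that a first layer can bend the input into a curve, on which a second layer behaves as in Example~\ref{ex:caps}. However, the regions are convex and the network is affine on each of them. Conditionally on the patterns of the earlier layers, the input of every layer is thus log-concave again. This is why Theorem~\ref{thm:layer} is needed for all log-concave distributions, even if the input of the network is Gaussian. As in \cite{serra,hinzgeer}, the dimension of the conditional input is clipped by the numbers of active neurons in the earlier layers.

\subsection{Formal statement}
\begin{theorem}\label{thm:deep}
Let $X$ be log-concave in $\R^d$, and let $\mathbf h$ be a network of depth $L$ and arbitrary widths with $\kappa_l\le k_l$, where $k_1,\dots,k_L>0$. Let $d_1,\dots,d_L$ be positive integers such that $\min(d,|S_1|,\dots,|S_{l-1}|)\le d_l$ almost surely. Then
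\begin{equation*}
\E\Big(\imath(S)-\sum_{l=1}^L\Psi_{d_l}(k_l)\Big)^+\le C\sum_{l=1}^Ld_l.
\end{equation*}
In particular $H(S)\le\sum_l(\Psi_{d_l}(k_l)+Cd_l)$, and for $0<\delta<1$,
\begin{equation*}
N_\delta\le\prod_{l=1}^L\Big[e^{C/\delta}\,(1+k_l)\Big(1+\frac{k_l}{d_l}\Big)\Big]^{d_l/2}.
\end{equation*}
\end{theorem}
The choice $d_l=d$ is always admissible. By \eqref{eq:kappa}, the number $k_l$ may bound either the mean number of active neurons or the mean number of inactive ones. Very hot layers thus obey the same width-free bound as very cold ones. The additional disadvantage of cold layers lies in the clipping.

\begin{example}
Suppose that almost every input activates at most $k$ neurons in each layer, where $1\le k\le d$. Then we can take $d_l=k$ for $l\ge2$, and
\begin{equation*}
H(S)\le\tfrac12\big(d+(L-1)k\big)\big(\log(1+k)+C\big).
\end{equation*}
\end{example}

The folding construction of Mont\'ufar et al.\ \cite{montufar} shows that the exponent of each $k_l$ is optimal.
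\begin{proposition}\label{prop:fold}
If $X$ is uniform on $[0,1]^d$ and $k_1,\dots,k_L\ge d$, there is a network with $a_l\le k_l$ whose pattern $S$ is uniformly distributed on $\prod_l\lfloor k_l/d\rfloor^d$ values.
\end{proposition}

\section{Summary}\label{sec:summary}
For log-concave inputs, the means of the weighted activation histograms bound the number of likely regions of a ReLU network, whatever its widths. Table~\ref{tab} lists the optimal bounds for one layer. Its first row follows from the bound $\sum_{j\le d}\binom kj$ and a grid, and its last row from Example~\ref{ex:caps}.

\begin{table}[ht]
\centering
{\def\arraystretch{1.4}\small
\begin{tabular}{|l|l|c|c|}
\hline
Constraint&Inputs&Maximal entropy up to $O(d)$&Equivalent width\\
\hline\hline
width $k$&arbitrary&$d\log(1+k/d)$&$k$\\
\hline
mean activity $k$&Gaussian&$\frac d2\log[(1+k/\sqrt d)(1+k/d)]$&$kd^{1/4}$\\
\hline
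mean activity $k$&log-concave&$\frac d2\log[(1+k)(1+k/d)]$&$kd^{1/2}$\\
\hline
mean activity $k$&arbitrary, $d\ge2$&$\infty$&$\infty$\\
\hline
\end{tabular}}
\caption{The capacity of one layer for $k\ge1$. For $k\ge d$, the last column gives the order of the width at which an unconstrained layer has the same capacity.}
\label{tab}
\end{table}

For deep networks with $k_l\ge d$, the maximal entropy lies between
\begin{equation*}
d\sum_{l=1}^L\log\frac{k_l}{d}-CdL\qquad\textnormal{and}\qquad d\sum_{l=1}^L\log\frac{k_l}{\sqrt d}+CdL.
\end{equation*}
We have not determined the power of $d$ for $L\ge2$. The upper bound treats every region as if it were as favorable as a ball, which may be a composition loss in the sense of \cite{hinz}.

\appendix
\section{Results for a single layer}
\subsection{Basic auxiliary results}
\begin{lemma}\label{lem:scale}
Let $X$ be log-concave and symmetric about the origin, and let $\ell(x)=\ip wx-b$ satisfy $0<p\le1/2$, where $p=\PP(\ell(X)>0)$. Then $b\ge0$. After multiplying $\ell$ by a suitable positive number, $\xi=\ell(X)$ satisfies
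\begin{equation*}
\PP(\xi>t)\le pe^{-t}\quad(t\in\R),\qquad\E\xi^+\le p,\qquad\E e^{-\beta|\xi|}\le\frac{2p}{\beta-1}\quad(\beta>1).
\end{equation*}
\end{lemma}
\begin{proof}
Since $0<p<1$, we have $w\ne0$, and zero is an interior point of the support of the log-concave variable $\xi$. So its density is positive and continuous at zero. The density is symmetric about $-b$, and $p\le1/2$ gives $b\ge0$. Rescale $\ell$ so that the density at zero equals $p$. The concave function $\log\PP(\xi>t)$ then has slope $-1$ at zero. This proves the first inequality, and integration proves the second.

For $t>0$ the first inequality yields $\PP(-t<\xi\le0)\le p(e^t-1)$. The density is non-increasing on $[0,\infty)$, so $\PP(0<\xi\le t)\le pt\le p(e^t-1)$. Therefore
\begin{equation*}
\E e^{-\beta|\xi|}=\int_0^\infty\beta e^{-\beta t}\,\PP(|\xi|\le t)\,dt\le2p\Big(\frac\beta{\beta-1}-1\Big).\qedhere
\end{equation*}
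\end{proof}

For an origin-symmetric convex body $K\subset\R^d$, let $\|\cdot\|_K$ be the norm with unit ball $K$, and let $K^\circ=\{g:\ip gx\le1\textnormal{ for all }x\in K\}$. We use Milman's theorem in the following form, see \cite{milman} and \cite[Chapter 7]{pisier}: \emph{there is an absolute constant $c$ such that for every such $K$ there is an invertible linear map $T$ for which each of $TK$ and $(TK)^\circ$ is covered by at most $e^{cd}$ Euclidean unit balls.}

\begin{lemma}\label{lem:partition}
For $A>0$, the set $K\times AK^\circ$ has a partition into at most $e^{Cd}(1+A)^{d/2}$ Borel sets such that $\ip{g-g'}{x-x'}\le1$ whenever $(x,g)$ and $(x',g')$ belong to the same part.
\end{lemma}
\begin{proof}
Put $z(x,g)=A^{1/2}Tx+A^{-1/2}T^{-\top}g$. Since $T^{-\top}K^\circ=(TK)^\circ$, the values of $z$ lie in $\sqrt A\,(TK+(TK)^\circ)$. This set is covered by $e^{2cd}$ balls of radius $2\sqrt A$. By the usual volume argument, each of them is covered by $(1+4\sqrt A)^d\le(17(1+A))^{d/2}$ unit balls. Enumerate these unit balls and assign $(x,g)$ to the first one that contains $z(x,g)$. The inequality $\ip v{v'}\le|v+v'|^2/4$ shows that within a part
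\begin{equation*}
\ip{g-g'}{x-x'}=\ip{A^{-1/2}T^{-\top}(g-g')}{A^{1/2}T(x-x')}\le\tfrac14|z(x,g)-z(x',g')|^2\le1.\qedhere
\end{equation*}
\end{proof}

\subsection{Upper bounds}
\begin{proof}[Proof of Proposition~\ref{prop:dilation}]
Delete the neurons whose state is almost surely constant, and replace $\ell_i$ by $-\ell_i$ if neuron $i$ is active with probability greater than $1/2$. This changes neither $\kappa$ nor, almost surely, $\imath(S)$. The activation probabilities now satisfy $0<p_i\le1/2$ and $\sum_ip_i\le k$. Rescale each $\ell_i(x)=\ip{w_i}{x}-b_i$ as in Lemma~\ref{lem:scale}, and define
\begin{equation*}
u(x)=\sum_i\ell_i(x)^+,\qquad G(x)=\sum_{i:\,\ell_i(x)>0}w_i,\qquad b(x)=\sum_{i:\,\ell_i(x)>0}b_i,\qquad\beta=1+\frac kd.
\end{equation*}
Write $\Psi=\Psi_{d,\Lambda}(k)$.

\emph{Step 1: the size of $b(X)$.} Let $f$ and $f_\varepsilon$ be the densities of $X$ and $X/(1+\varepsilon)$, and let $U=\{f_\varepsilon\ge f/2\}$. Then $\PP(X\notin U)\le2\int(f-f_\varepsilon)^+\le2\Lambda\varepsilon$. Moreover, by Lemma~\ref{lem:scale},
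\begin{equation*}
\PP(\ell_i(X)>0,\,X\in U)\le2\,\PP\big(\ell_i(\tfrac X{1+\varepsilon})>0\big)=2\,\PP(\ell_i(X)>\varepsilon b_i)\le2p_ie^{-\varepsilon b_i}.
\end{equation*}
Since $2b_ie^{-\varepsilon b_i}\le1/\varepsilon$, we obtain $\E[b(X)\mathbf 1_U(X)]\le k/\varepsilon$. For $\lambda>0$ choose $\varepsilon=1/(\Lambda\sqrt\lambda)$. As $b\ge0$, Markov's inequality gives
\begin{equation}\label{eq:btail}
\PP(b(X)>\lambda\Lambda k)\le2\Lambda\varepsilon+\frac1{\varepsilon\lambda\Lambda}=\frac3{\sqrt\lambda}.
\end{equation}

\emph{Step 2: dual norms for $X$ and $G(X)$.} The function $u$ is convex with $u(0)=0$, so
\begin{equation*}
K=\{y:\ u(y)+u(-y)\le k,\ |y|\le\E|X|\}
\end{equation*}
is an origin-symmetric convex body. From $u(x/\lambda)\le u(x)/\lambda$ for $\lambda\ge1$ we get
\begin{equation*}
\|x\|_K\le1+\frac{u(x)+u(-x)}k+\frac{|x|}{\E|X|}.
\end{equation*}
Lemma~\ref{lem:scale} gives $\E u(\pm X)\le k$, hence $\E\|X\|_K\le4$. For $y\in K$ and all $x$,
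\begin{equation}\label{eq:polar}
\ip{G(x)}y=\sum_{i:\,\ell_i(x)>0}(\ell_i(y)+b_i)\le u(y)+b(x)\le k+b(x).
\end{equation}
Let $J(x)$ be the least integer $j\ge0$ with $\|x\|_K\le4^j$ and $b(x)\le4^j\Lambda k$. By \eqref{eq:btail} and Markov's inequality, $\PP(J(X)>j)\le7\cdot2^{-j}$, so $\E J(X)\le14$. If $J(x)=j$, then \eqref{eq:polar} and $\Lambda\ge1$ show that
\begin{equation}\label{eq:point}
\big(4^{-j}x,\ 4^j\beta G(x)/d\big)\in K\times A_jK^\circ,\qquad A_j=2\cdot16^j\beta\Lambda k/d.
\end{equation}

\emph{Step 3: quantization.} Partition each $K\times A_jK^\circ$ into $M_j$ parts by Lemma~\ref{lem:partition}. Since $1+A_j\le2\cdot16^j\beta(1+\Lambda k/d)$, we have $\log M_j\le\Psi+Cd(1+j)$. Let $Z(x)$ consist of $j=J(x)$ and the index of the part containing the point \eqref{eq:point}. Then
\begin{equation}\label{eq:close}
Z(x)=Z(y)\quad\Longrightarrow\quad\beta\,\ip{G(x)-G(y)}{x-y}\le d.
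\end{equation}
Write $Z=Z(X)$, and give every label with first entry $j$ the weight $Q=2^{-j-1}/M_j$. These weights sum to one, so $t^+\le e^t$ implies $\E(\imath(Z)+\log Q(Z))^+\le1$. As $-\log Q(Z)\le\Psi+Cd(1+J(X))$, it follows that
\begin{equation}\label{eq:Z}
\E(\imath(Z)-\Psi)^+\le Cd.
\end{equation}

\emph{Step 4: the pattern given the label.} For $y\in\R^d$, define a probability distribution on patterns by
\begin{equation*}
Q_y(s)=\prod_i\frac{e^{\beta s_i\ell_i(y)}}{1+e^{\beta\ell_i(y)}}.
\end{equation*}
Let $\Delta$ be the set of neurons whose states at $x$ and $y$ differ. Then
\begin{align*}
-\log Q_y(S_h(x))&=\beta\sum_{i\in\Delta}|\ell_i(y)|+\sum_i\log\big(1+e^{-\beta|\ell_i(y)|}\big),\\
\ip{G(x)-G(y)}{x-y}&=\sum_{i\in\Delta}\big(|\ell_i(x)|+|\ell_i(y)|\big).
\end{align*}
Let $Y$ be a conditionally independent copy of $X$ given $Z$. It has the law of $X$, and $Z(Y)=Z(X)$. An entropy is at most the corresponding cross entropy, so \eqref{eq:close} and Lemma~\ref{lem:scale} give
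\begin{equation*}
H(S\mid Z)=H(S\mid Z,Y)\le-\E\log Q_Y(S)\le d+\sum_i\E e^{-\beta|\ell_i(Y)|}\le d+\frac{2k}{\beta-1}=3d.
\end{equation*}
Finally $\imath(S)\le\imath(Z)+\imath(S\mid Z)$, where the last term is non-negative with mean $H(S\mid Z)$. Together with \eqref{eq:Z} this proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}, part 1]
After an affine change of the input, $X$ is a standard Gaussian vector. The relative entropy of $(1+\varepsilon)X$ with respect to $X$ is $\frac d2((1+\varepsilon)^2-1-2\log(1+\varepsilon))\le d\varepsilon^2$. By Pinsker's inequality, Proposition~\ref{prop:dilation} applies with $\Lambda=\sqrt d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:layer}, part 1]
Suppose first that $X$ is symmetric about a point, which we take as the origin. Its density $f$ is non-increasing along rays from the origin, so the density of $(1+\varepsilon)X$ is at least $(1+\varepsilon)^{-d}f$. Hence $\TV(X,(1+\varepsilon)X)\le1-(1+\varepsilon)^{-d}\le d\varepsilon$, and Proposition~\ref{prop:dilation} applies with $\Lambda=d$.

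In general, let $X'$ be an independent copy of $X$ and $M=(X+X')/2$. Given $M$, the density of $X$ is proportional to $f(x)f(2M-x)$, which is log-concave and symmetric about $M$. Let $\Ent$ denote differential entropy, which is finite for log-concave vectors. As in \cite{cover}, concavity of $\log f$ gives $\Ent(M)\le-\E\log f(M)\le\Ent(X)$. The mutual information therefore satisfies
\begin{equation*}
I(S;M)\le I(X;M)=\Ent(M)-\Ent(X'/2)\le d\log2.
\end{equation*}
The variable $D=\imath(S)-\imath(S\mid M)$ has mean $I(S;M)$, and $\E(-D)^+\le\E e^{-D}\le1$. Thus $\E D^+\le d\log2+1$.

Let $\kappa_M$ be the quantity $\kappa$ for the conditional law of $X$ given $M$. Since $\min(p,1-p)$ is concave, $\E\kappa_M\le\kappa\le k$. By \eqref{eq:growth},
\begin{equation*}
\imath(S)-\Psi_d(k)\le D+\big(\imath(S\mid M)-\Psi_d(k+\kappa_M)\big)+d\kappa_M/k.
\end{equation*}
The positive part of each of the three terms has mean at most $Cd$. For the middle term this is the symmetric case, applied conditionally on $M$.
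\end{proof}

\subsection{Lower bounds}
Let $\bar\Phi$ be the upper tail of the standard normal distribution and $\eta=-\bar\Phi'/\bar\Phi$ its hazard rate. We use the standard facts that $\eta$ is increasing and that $s\le\eta(s)\le s+1/s$ for $s>0$.

\begin{lemma}\label{lem:pair}
Let $d\ge2$, $t\ge1$, $x\ne0$, $|y|\le|x|$ and $w\sim\mathcal N(0,I_d)$. Put $\theta=t|x-y|/\max(1,|x|)^3$. Then
\begin{equation*}
q(x,y):=\PP\big(\ip wy>t\mid\ip wx>t\big)\le\exp\big(-\tfrac1{10}\max(\theta,\theta^2)\big).
\end{equation*}
\end{lemma}
\begin{proof}
Put $\tau=t/|x|$, $\rho=|x-y|/|x|$ and $\rho'=\min(1,\tau)\rho$, so that $\theta\le\tau\rho'\le\tau\rho$. After dividing $x$, $y$ and $t$ by $|x|$, we have $|y|\le|x|=1$, and the threshold is $\tau$.

If $\ip wx>\tau$ and $\ip wy>\tau$, the same holds for the midpoint of $x$ and $y$, whose squared norm is at most $1-\rho^2/4$. Using $\eta(s)\ge s$, we get
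\begin{equation*}
q\le\bar\Phi\big(\tau\sqrt{1+\rho^2/4}\big)/\bar\Phi(\tau)\le e^{-\tau^2\rho^2/8}\le e^{-\theta^2/8}.
\end{equation*}
This settles the case $\theta\ge1$.

For $\theta\le1$, write $x-y=\alpha x+\sigma z$ with a unit vector $z\perp x$ and $\sigma\ge0$. Then $\alpha=1-\ip xy\ge0$ and $\alpha+\sigma\ge\rho$. If $\tau<\ip wx\le\tau+\rho'$ and $\ip wz\ge1$, then $\ip w{x-y}\ge\alpha\tau+\sigma\ge\rho'$, and so $\ip wy\le\tau$. By independence of $\ip wx$ and $\ip wz$,
\begin{equation*}
1-q\ge\bar\Phi(1)(1-e^{-\tau\rho'})\ge\bar\Phi(1)(1-e^{-1})\,\theta\ge\theta/10.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:random}]
Put $t=\sqrt\Lambda$, $\Psi=\Psi_{d,\Lambda}$, $R=|X|$ and $p(x)=\bar\Phi(t/|x|)$, so that $\bar p=\E p(X)$. Let $\mu$ be the law of $X$ and $\omega_d$ the volume of the unit ball. In both cases the density of $\mu$ is at most $e^{d/2}/\omega_d$, and $\E R\le1$. We write $H(W)$ and $a(W)$ for the entropy and the mean activity of the layer with weights $W=(w_1,\dots,w_n)$.

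\emph{Step 1: typical inputs receive a constant share of the activity.} We claim that
\begin{equation}\label{eq:share}
\E\log\big(1+3\bar p/p(X)\big)\le C.
\end{equation}
First, $\bar p\le C\bar\Phi(t)$. This is clear for the ball. In the Gaussian case, $\eta\le2t$ on $[0,t]$ gives $p(X)\le\bar\Phi(t)\exp(2\sqrt d\,(R-1)^+)$, and the exponential has bounded mean because $\PP(\sqrt d\,(R-1)>s)\le e^{-s^2/2}$ for $s>0$. Second, $\eta(s)\le2s$ for $s\ge1$ gives
\begin{equation*}
\log\big(\bar\Phi(t)/p(X)\big)\le\Lambda\,(R^{-2}-1)^+.
\end{equation*}
For the ball, $\E(R^{-2}-1)^+=2/(d-2)$. In the Gaussian case, $\E(R^{-2}-1)^+\le(\E R^{-4}\cdot\textnormal{Var}\,R^2)^{1/2}\le3\sqrt{2/d}$, since $\E R^{-4}=d^2/((d-2)(d-4))$. So the right-hand side has bounded mean in both cases, and \eqref{eq:share} follows.

\emph{Step 2: regions are small.} Let $\nu(x)=\mu\{y:S_h(y)=S_h(x),\,|y|\le|x|\}$. For fixed weights and given $S=s$, the norm $|X|$ has a continuous distribution, so $\nu(X)/\PP(S=s)$ is uniform on $(0,1)$. Therefore
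\begin{equation}\label{eq:nu}
H(W)=-\int\log\nu(x)\,\mu(dx)-1.
\end{equation}
Now fix $x\ne0$, put $r=\max(1,|x|)^3$, and condition on the set of neurons that are active at $x$. Let $m$ be its size. A point $y$ in the region of $x$ activates all of these neurons, so the conditional mean of $\nu(x)$ is at most $\int_{|y|\le|x|}q(x,y)^m\mu(dy)$. We have $\int e^{-c|v|}dv=\omega_d\,d!\,c^{-d}$ and $\int e^{-c|v|^2}dv=\omega_d\,\Gamma(\frac d2+1)\,c^{-d/2}$ for $c>0$. By Lemma~\ref{lem:pair}, the conditional mean is thus at most
\begin{equation*}
(Cr)^d\min\Big\{1,\ \Big(\frac d{mt^2}\Big)^{d/2},\ \Big(\frac d{mt}\Big)^d\Big\}\le(2Cr)^de^{-\Psi(m)}.
\end{equation*}
Here we used $(1+mt^2/d)(1+m/d)\le4\max\{1,\,mt^2/d,\,m^2t^2/d^2\}$.

\emph{Step 3: the expected entropy.} For $0\le c\le1$ we have $\frac{1+ck}{1+cm}\le1+\frac k{1+m}$. Since $\Lambda\le d$, this gives $\Psi(m)\ge\Psi(k)-d\log(1+\frac k{1+m})$. The number $m$ is binomial with parameters $n$ and $p(x)$, so
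\begin{equation*}
\E\frac k{1+m}\le\frac k{(n+1)p(x)}\le\frac{3\bar p}{p(x)}.
\end{equation*}
Applying Jensen's inequality twice, we obtain
\begin{equation*}
-\E\log\nu(x)\ge\Psi(k)-d\log\big(1+3\bar p/p(x)\big)-d\log(Cr).
\end{equation*}
Integrate over $x$, using \eqref{eq:share}, \eqref{eq:nu} and $\log r\le3|x|$. The result is $\E H(W)\ge\Psi(k)-Cd$.

\emph{Step 4: choice of the weights.} The upper bounds proved above, applied with $k+a(W)$, and \eqref{eq:growth} show that for a suitable absolute constant $C_1$,
\begin{equation*}
F(W):=\Psi(k)+d\,a(W)/k+C_1d-H(W)\ge0\qquad\textnormal{for all }W.
\end{equation*}
We have $\E a(W)=n\bar p\le k/3$, and hence $\E F(W)\le C_2d$ by Step 3. By Markov's inequality, each of the events $a(W)>k$ and $F(W)>3C_2d$ has probability at most $1/3$. Outside of them, $a(W)\le k$ and $H(W)\ge\Psi(k)-3C_2d$.
\end{proof}

\begin{proof}[Proof of part 2 of Theorems~\ref{thm:layer} and~\ref{thm:gauss}]
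After an affine change of the input, $X$ and $\Lambda$ are as in Proposition~\ref{prop:random}. Put $\Psi=\Psi_{d,\Lambda}(k)$. For $d\ge5$, that proposition provides a layer with $a\le k$ and $H(S)\ge\Psi-Cd$. For $d\le4$, use $m=\lfloor k/d\rfloor$ thresholds on each coordinate, equally spaced for the ball and at equally spaced quantiles for the Gaussian. This layer has at most $k$ neurons and its regions have probability at most $C(m+1)^{-d}$, so again $H(S)\ge\Psi-Cd$.

In either case part 1 gives
\begin{equation*}
\E(\Psi-\imath(S))^+=\Psi-H(S)+\E(\imath(S)-\Psi)^+\le C_3d.
\end{equation*}
So the regions of probability greater than $e^{4C_3d-\Psi}$ have total probability at most $1/4$, and $N_{1/2}\ge\frac14e^{\Psi-4C_3d}$.
\end{proof}

\section{Results for the composition}
\begin{proof}[Proof of Theorem~\ref{thm:deep}]
Write $S_{<l}=(S_1,\dots,S_{l-1})$, so that $\imath(S)=\sum_l\imath(S_l\mid S_{<l})$. Fix $l$ and a value $s$ of $S_{<l}$ of positive probability. The inputs with $S_{<l}=s$ form a convex set. On this set, $h_{l-1}\circ\dots\circ h_1$ agrees with an affine map of some rank
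\begin{equation*}
r\le\min(d,|s_1|,\dots,|s_{l-1}|)\le d_l.
\end{equation*}
Let $\kappa_{l,s}$ be the quantity $\kappa_l$ for the conditional law given $S_{<l}=s$. If $r=0$, then $S_l$ is constant on this event. Otherwise the conditional law of the input of layer $l$ is log-concave on an $r$-dimensional affine subspace, which we identify with $\R^r$. Apply Theorem~\ref{thm:layer} with $k_l+\kappa_{l,s}$ in place of $k$. Since $\Psi_r\le\Psi_{d_l}$, inequality \eqref{eq:growth} yields in both cases
\begin{equation*}
\E\Big[\big(\imath(S_l\mid S_{<l})-\Psi_{d_l}(k_l)\big)^+\,\Big|\,S_{<l}=s\Big]\le Cd_l+d_l\,\frac{\kappa_{l,s}}{k_l}.
\end{equation*}
By concavity of $\min(p,1-p)$, the mean of $\kappa_{l,s}$ over $s$ is at most $\kappa_l\le k_l$. Averaging over $s$ and summing over $l$ proves the first claim. The others follow from \eqref{eq:markov}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fold}]
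The function $z_m(t)=mt^++2m\sum_{j=1}^{m-1}(-1)^j(t-j/m)^+$ is a linear combination of $m$ neurons. It maps each interval $(\frac{j-1}m,\frac jm)$, $1\le j\le m$, affinely onto $(0,1)$, and these intervals have different activation patterns. Let layer $l$ apply $z_{m_l}$ with $m_l=\lfloor k_l/d\rfloor$ to each of the $d$ coordinates, the linear combinations being absorbed into the next layer. It has $dm_l\le k_l$ neurons. By induction, the $d$ coordinates it receives are uniform on the cube given $S_{<l}$, so $S_l$ is conditionally uniform on $m_l^d$ patterns.
\end{proof}

\end{document}
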